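# A Percolation Transition in the Null Distribution of Calibrated Scan Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The calibrated Berk–Jones scan of Wang, Neill, and Chen compares the best connected subgraph of each size with the best that noise is expected to produce. We ask how large this score is when the data are in fact noise, and show that percolation decides the answer. On every $n$-node graph the null score is at most of order $\sqrt n$. It is $O(\log n)$ when the significant nodes are subcritical, but it can grow polynomially once they form a giant cluster. On supercritical Erdős–Rényi graphs, from constant average degree up to the complete graph, we obtain an explicit limit law and show that the scan returns essentially the giant cluster of noise. On sparse random graphs, adding a single percolating significance level raises the smallest detectable anomaly from $O(\log n)$ nodes to exactly order $\sqrt n/\log n$. Two simple modifications avoid this loss.

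## 1 Introduction

Finding a connected group of nodes with unusually small p-values is a basic task in disease surveillance and event detection. Nonparametric scan statistics (Chen and Neill 2014) maximize a goodness-of-fit score over connected subgraphs. Wang, Neill, and Chen (2022) observed that this maximization produces huge scores from pure noise. Their calibrated scan replaces the significance level $\alpha$ in the score by $\alpha'(N,\alpha)$, the expected maximum proportion of significant nodes in a connected subgraph of size $N$. They argue, from a Taylor expansion and simulations, that null scores then become small and comparable across all $N$ and $\alpha$.

Calibration corrects the mean of the maximum, but the score also assumes a scale for its fluctuations. We therefore ask: *on which graphs is the calibrated score actually calibrated?* Our **key contributions** are as follows.

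- We bound the null score by order $\sqrt n$ on every graph, and show that this order is attained.
- We give percolation conditions under which the score is logarithmic, and conditions under which it is $n^{1/2-o(1)}$.
- We find its limit law on supercritical Erdős–Rényi graphs, and identify the detected subgraph.
- We determine the order of the smallest anomaly that the test can detect on sparse random graphs, and show how to reduce it exponentially.

## 2 Related Work

Without a graph, the Berk–Jones statistic has null size $\log\log n$ and an extreme-value limit (Jager and Wellner 2007). Size-dependent calibration is well developed for scans over intervals (Walther and Perry 2022). For scans on networks, Arias-Castro, Candès, and Durand (2011) study detection rates, and Chitra et al. (2021) study the bias of the detected subgraph. We know of no earlier rigorous rate or limit law for the calibrated Berk–Jones score.

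Percolation has entered this subject in two ways. Lee (1993) on lattices, and Wang, Neill, and Chen (2022) on random graphs, use it to study the *first-order size* of the maximum. Closer to our work, Arias-Castro and Grimmett (2013) analyze the test based on the largest cluster of significant nodes in a lattice. We find that at a percolating level of a random graph, the calibrated null score is asymptotically a function of that one cluster's size.

Our proofs use the concentration inequality of Boucheron, Lugosi, and Massart (2000), the sprinkling argument of Aizenman et al. (1983), and a perturbation argument in the style of Chatterjee (2019). Asymptotic normality of the giant component is classical (see Pittel 1990). We need it conditionally on the graph, and obtain that version by a standard truncation.

## 3 Limitations of Calibrated Scan

Let $\mathbb G$ have $n$ nodes. Under $\mathcal H_0$ their p-values are independent and uniform. Fix $\alpha\in(0,1)$, and call a node *significant* if its p-value is at most $\alpha$. For each size $N$ that a connected subgraph can have, let $Z(N)$ be the largest number of significant nodes in a connected subgraph of that size. The calibrated scores are
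$$
\alpha'(N,\alpha)=\frac{\mathbb E Z(N)}N,\qquad g(N,\alpha)=N\,\mathrm{KL}\Big(\frac{Z(N)}N,\alpha'(N,\alpha)\Big),\qquad F_\alpha=\max_N g(N,\alpha).
$$
Here $\mathrm{KL}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$ if $a>b$, and is zero otherwise. The scan statistic is $F=\max_{\alpha\in\mathcal L}F_\alpha$ for a fixed finite set $\mathcal L$ of levels. When the graph is random, $\alpha'$ is computed for the realized graph, and $\mathbb E$ and $\mathrm{Var}$ are conditional on it. We write "w.h.p." for "with probability tending to one".

A *cluster* is a component of the subgraph induced by the significant nodes. Let $\mathcal C$ be a largest cluster, and let $L=L_\alpha$ be its size. Define the *deficit* and its mean by
$$
D(N)=N-Z(N),\qquad m(N)=\mathbb ED(N)=N(1-\alpha'(N,\alpha)).
$$
Since $D(L)=0$,
$$
F_\alpha\ \ge\ g(L,\alpha)=-L\log\big(1-m(L)/L\big)\ \ge\ m(L). \tag{1}
$$

**Motivating example.** On the complete graph, $L$ is binomial and $D(N)=(N-L)_+$. Thus $m(L)$ has order $\sqrt n$. The score treats a deficit of zero as an event of probability about $e^{-m}$, although near $N=\alpha n$ it occurs about half of the time.

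No graph is worse than this example.

**Theorem 1.** *Under $\mathcal H_0$, for every graph and every integer $x\ge2$,*
$$
\Pr\big(F_\alpha>x\sqrt n/\alpha\big)\le 2e^{-x^2/2}.
$$

*Proof.* See Appendix A.

## 4 Null Distribution of the Calibrated Scan

### 4.1 A Percolation Criterion

**Theorem 2.** *Consider any sequence of graphs, under $\mathcal H_0$.*

*(a) Suppose that $\Pr(L_\beta\ge N)\le n^Ce^{-cN}$ for all $N$, with constants $\beta\in(\alpha,1)$ and $c,C>0$. Then $F_\alpha=O(\log n)$ w.h.p.*

*(b) Suppose that the maximum degree is $\Delta$. Suppose also that w.h.p. $L\ge\delta n$, for a constant $\delta>0$, and every other cluster has at most $K=o(n)$ nodes, where $K\ge1$. Then for every $\omega\to\infty$, w.h.p.*
$$F_\alpha\ge \frac{\sqrt n}{\omega\Delta K}.$$

*Proof.* See Appendix A.

By comparison with a branching process, (a) applies to all graphs of fixed maximum degree $\Delta$ with $(\Delta-1)\alpha<1$. When $\Delta$ and $K$ are $n^{o(1)}$, part (b) and Theorem 1 give $F_\alpha=n^{1/2+o(1)}$.

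### 4.2 The Limit Law on Erdős–Rényi Graphs

Let $\mathbb G=G(n,p)$, where $p$ may depend on $n$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and set
$$
\lambda=np\alpha,\qquad I=\lambda-1-\log\lambda,\qquad \rho=\frac{\log n}{2I},\qquad \psi(x)=x\Phi(x)+\varphi(x).
$$

**Theorem 3.** *Suppose that $\liminf\lambda>1$ and that no positive integer is a limit point of $\rho$. Let $\sigma^2=\mathrm{Var}\,L$ and $\xi=(L-\mathbb EL)/\sigma$. Under $\mathcal H_0$, $\sigma$ has exact order $\sqrt n$ in probability, the conditional law of $\xi$ tends in probability to the standard normal law, and*
$$
F_\alpha=\frac{\sigma}{\lceil\rho\rceil}\big(\psi(\xi)+o_P(1)\big).
$$
*Moreover, w.h.p. every subgraph attaining $F_\alpha$ differs from $\mathcal C$ in $O(\sqrt n\log^5n)$ nodes.*

*Proof.* See Appendix B.

The factor $\lceil\rho\rceil$ has a simple meaning. A null replica whose giant cluster is too small must enlarge it by order $\sqrt n$ nodes. It does so by attaching small clusters through non-significant nodes, and the best $\sqrt n$ such attachments add about $\lceil\rho\rceil$ nodes each.

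For constant average degree, the score therefore has order $\sqrt n/\log n$. For $\lambda=a\log n$, its scale follows the staircase $\sigma/\lceil 1/(2a)\rceil$. In both cases its 95th percentile is asymptotically about $1.67\,\sigma/\lceil\rho\rceil$. At and below the threshold, the score is polynomially smaller.

**Theorem 4.** *Let $p=d/n$ with $d$ fixed. Under $\mathcal H_0$, w.h.p. $F_\alpha=O(\log n)$ if $d\alpha<1$, and $F_\alpha=O(n^{2/5}\log^2n)$ if $d\alpha=1$.*

*Proof.* See Appendix A.

## 5 Detection Power and Precision

Consider the test that rejects when $F$ exceeds its null $(1-\gamma)$-quantile on the given graph, for a fixed $\gamma\in(0,1)$. This test always controls false positives, but large null scores cost it power.

Under $\mathcal H_1$, the p-values on a connected set of $k$ nodes are replaced by other values. The set may depend on the graph. Let $\alpha_{\min}$ and $\alpha_{\max}$ be the extreme levels in $\mathcal L$. Call the signal *saturated* if all $k$ new p-values are at most $\alpha_{\min}$.

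**Theorem 5.** *Let $\mathbb G=G(n,d/n)$, with $d$ fixed and $d\alpha_{\min}<1<d\alpha_{\max}$.*

*(a) If $k=o(\sqrt n/\log n)$, the power tends to $\gamma$, whatever the new p-values are. W.h.p. the detected subgraph has order $n$ nodes, so its precision tends to zero.*

*(b) If $k\log n/\sqrt n\to\infty$ and the signal is saturated, the power tends to one.*

*(c) Suppose that the levels with $d\alpha\ge1$ are removed, or that $g$ is replaced by the calibrated Kolmogorov–Smirnov score $(Z(N)-N\alpha')_+/\sqrt N$. Then there is a constant $C$ such that the power tends to one for saturated signals with $k\ge C\log n$.*

*Proof.* See Appendix C.

Wang, Neill, and Chen use levels from $0.001$ to $0.09$, so the theorem covers every average degree from $12$ to $999$. The Kolmogorov–Smirnov score in (c) is defined in their appendix but not evaluated there.

## 6 Limitations and Conclusions

Theorem 4 gives upper bounds only. In particular, we do not determine the true order at $d\alpha=1$. Our results also concern exact maximization and exact $\alpha'$. The lower bounds on the score rest on (1), so they persist if $\alpha'$ is underestimated and the search finds the largest cluster. Finally, the effect grows slowly: $\sqrt n/\log n<10$ at the size of the WikiVote graph on which Wang, Neill, and Chen display small null scores.

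In summary, calibration by the expected maximum keeps null scores logarithmic below the percolation threshold. Above it, on random graphs, the scan still selects the giant cluster of noise, and the fluctuations of that cluster hide polynomially large anomalies.

# Technical Appendix

A tilde denotes an independent null replica on the same graph, and $\tilde{\mathbb E}$ averages over that replica only. We write
$$Q(N)=\frac{(m(N)-D(N))_+^2}{m(N)}.$$

## A Proofs of Theorems 1, 2, and 4

**Lemma 1.** *The following hold on every graph.*

1. *$g\le Q/\alpha'\le Q/\alpha$, and $Q\le(m-D)_+$.*
2. *If $D\le m$, then $g\ge m-D-D\log(m/D)$.*
3. *$D$ and $m$ are nondecreasing in $N$.*
4. *With probability at least $1-1/n$, $m(N)-D(N)\le2\sqrt{N\log n}$ for all $N$.*
5. *For $\beta\in(\alpha,1)$, $\Pr(L_\beta\ge N)\ge(\beta-\alpha)^{m(N)}$.*
6. *Changing $k$ p-values changes $D$ by at most $k$, and $\sqrt Q$ by at most $\sqrt k$.*

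*Proof.* Part 1 follows from $\mathrm{KL}(a,b)\le(a-b)^2/(b(1-b))$ and $\alpha'\ge\alpha$. For part 2, apply $x\log(x/y)\ge x-y$ with $x=N-D$ and $y=N-m$. For part 3, delete a leaf of a spanning tree of an optimal subgraph.

Making one node non-significant lowers $Z(N)$ by at most one, and at most $Z(N)$ nodes have this effect. For such self-bounding functions, Boucheron, Lugosi, and Massart (2000) prove
$$\Pr(Z\ge\mathbb EZ+x)\le\exp\big(-x^2/(2\mathbb EZ+2x/3)\big).$$
The event is empty unless $\mathbb EZ+x\le N$, so its probability is at most $e^{-x^2/(2N)}$. A union bound gives part 4.

Given the nodes significant at level $\alpha$, the $D(N)$ other nodes of an optimal subgraph are all significant at level $\beta$ with probability at least $(\beta-\alpha)^{D(N)}$. Jensen's inequality gives part 5. In part 6 the first claim is immediate. Hence $(m-D)_+$ changes by at most $\min(k,m)\le\sqrt{km}$, which gives the second. ∎

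**Proof of Theorem 1.** By Lemma 1.1 it suffices to bound the probability that $Q(N)>x\sqrt n$ for some $N$. This requires $j=\lfloor m(N)/\sqrt n\rfloor\ge x$ and $m(N)-D(N)>\sqrt{xjn}$. Let $N_j$ be the smallest size with this value of $j$. By monotonicity,
$$m(N_j)-D(N_j)>(\sqrt{xj}-1)\sqrt n\ge\tfrac12\sqrt{xjn}.$$
The bounded differences inequality bounds the probability of this event by $e^{-xj/2}$. The sum over $j\ge x$ is at most $2e^{-x^2/2}$. ∎

**Proof of Theorem 2.** (a) Lemma 1.5 gives constants $c',C'>0$ such that
$$
m(N)\ge c'N\qquad\text{for }N\ge C'\log n. \tag{2}
$$
For these sizes, Lemma 1.4 gives $Q\le4(\log n)/c'$. For smaller sizes, $Q\le N\le C'\log n$.

(b) Call a replica *good* if its clusters satisfy the stated size bounds. In a good replica, a connected set with $j$ non-significant nodes has at most $\tilde L+j(1+\Delta K)$ nodes. By (1),
$$
F_\alpha\ge\frac{\tilde{\mathbb E}[(L-\tilde L)_+;\ \text{good}]}{2\Delta K}. \tag{3}
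$$

Fix $\eta\in(0,1)$, and make each significant node non-significant with probability $\eta/\sqrt n$, independently. By Pinsker's inequality, the law of the significant set moves by at most $C_\alpha\eta$ in total variation. W.h.p. the largest cluster size drops by at least $\delta\eta\sqrt n/2$. Hence, uniformly in $y$,
$$
\Pr(L<y+\delta\eta\sqrt n/2)\le\Pr(L<y)+C_\alpha\eta+o(1).
$$
Take the smallest $y$ with $\Pr(L\le y)\ge\eta$. With probability at least $1-(1+C_\alpha)\eta-o(1)$, the numerator in (3) is then at least $(\eta-o(1))\delta\eta\sqrt n/2$. Since $\eta$ is arbitrary, the claim follows. ∎

**Proof of Theorem 4.** Explore a cluster for $N-1$ steps. Averaged over the graph,
$$
\Pr(L_\beta\ge N)\le n\Pr\Big(\mathrm{Bin}\big(n-1,\ \beta(1-(1-p)^{N-1})\big)\ge N-1\Big).
$$
By Markov's inequality, w.h.p. the same bound with an extra factor $n^2$ holds conditionally on the graph, for all $N$.

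If $d\alpha<1$, choose $\beta\in(\alpha,1)$ with $d\beta<1$. Chernoff's bound verifies the hypothesis of Theorem 2(a). In particular, (2) holds w.h.p.

If $d\alpha=1$, take $\beta=\alpha+1/n$. For $N\ge n^{4/5}$ the binomial mean is at most $N-1-\Omega(N^2/n)$, so the probability is $\exp(-\Omega(N^3/n^2))$. Lemma 1.5 gives $m(N)=\Omega(N^3/(n^2\log n))$. Lemma 1.4 then gives $Q(N)=O(n^2\log^2n/N^2)$. For $N<n^{4/5}$, it gives $Q(N)\le2\sqrt{N\log n}$. Thus $\max_NQ=O(n^{2/5}\log^2n)$. ∎

## B Proof of Theorem 3

By passing to subsequences, assume that $\lambda$ and $\rho$ converge in $[0,\infty]$. Assume also that either $\lambda\le\log^2n$ throughout (the *sparse* case) or $\lambda>\log^2n$ throughout (the *dense* case). Fix a small $\varepsilon\in(0,1/2)$, and put
$$
r_\pm=\lfloor(1\pm\varepsilon)\rho\rfloor,\qquad c=\varepsilon/10,\qquad K=\lceil\log^2n\rceil .
$$
The hypotheses give $\rho=O(\log n)$ and
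$$
r_\pm+1=(1+O(\varepsilon)+o(1))\lceil\rho\rceil. \tag{4}
$$

A probability is *negligible* if it is $O(n^{-A})$ for every $A$. An event of overall probability $q$ has conditional probability at most $\sqrt q$, outside a set of graphs of probability $\sqrt q$. We may therefore use negligible and polynomially small bounds conditionally on the graph. We also restrict to graphs whose second-largest component has $o(n)$ nodes and, in the sparse case, whose maximum degree satisfies $\Delta\le\log^3n$. Both properties hold w.h.p.

### B.1 Clusters

Call a cluster *small* if it has at most $K$ nodes. Call a small cluster *attachable* if some non-significant node is adjacent both to it and to $\mathcal C$. Let $\Gamma_v$ be the total size of the small clusters adjacent to $v$, after $v$ has been made non-significant. Define two events.

- $\mathcal A$: the cluster $\mathcal C$ has at least $\delta n$ nodes and at least $\delta n$ non-significant neighbors, and every other cluster is small.
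- $\mathcal B$: $\sum_v\Gamma_v\mathbf 1\{\Gamma_v>r_+\}\le n^{1/2-c}$, and, if $r_-\ge1$, there are at least $n^{1/2+c}$ attachable clusters of size $r_-$.

**Lemma 2.** *Probabilities in this lemma are over both the graph and the p-values. For some $\delta>0$, $\mathcal A$ fails with negligible probability. In the dense case, the probability of having more than one cluster is negligible. In the sparse case, $\mathcal B$ fails with probability $O(n^{-c})$, and*
$$
\Pr(\Gamma_v\ge x)\le C e^{-(1-\varepsilon/4)Ix}+q_n \tag{5}
$$
*for all $x$, with $C$ constant and $q_n$ negligible.*

*Proof.* Condition on the significant set. Outside a negligible event, its size is $n_1=\alpha n+O(n^{2/3})$. It induces a graph $G(n_1,p)$.

*The giant cluster.* Suppose that $\lambda\to\lambda_\infty<\infty$, and let $\theta>0$ solve $\theta=1-e^{-\lambda_\infty\theta}$. For each fixed $\eta>0$, the probability that $|L/n_1-\theta|>\eta$ is exponentially small in $n$ (O'Connell 1998). Choose $\eta<\theta$ with $\lambda_\infty(1-\theta+\eta)<1$. Given that a particular set of size at least $(\theta-\eta)n_1$ is a cluster, the other significant nodes induce a subcritical random graph. That graph has a component larger than $K$ with probability at most $ne^{-\Omega(K)}$. Only boundedly many sets of this size can be clusters at once, so a union bound shows that all clusters but $\mathcal C$ are small, outside a negligible event.

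If $\lambda\to\infty$, monotonicity gives $L>n_1/2$ outside a negligible event. With $\ell=n_1p$, the expected number of clusters of size $s\le n_1/2$ is at most
$$
\binom{n_1}s s^{s-2}p^{s-1}(1-p)^{s(n_1-s)}\le p^{-1}(e\ell e^{-\ell/2})^s.
$$
The sum over $s>K$ is negligible. In the dense case, so is the sum over $s\ge1$.

In either case, the non-significant nodes are adjacent to $\mathcal C$ independently, with probability bounded away from zero. Chernoff's bound completes the claim about $\mathcal A$.

*The tail of $\Gamma_v$.* Work in the sparse case, with $n_1$ now excluding $v$. Let $j\le\log^3n$, let $s_1,\dots,s_j\le K$, and put $w=\sum s_i$. The expected number of ordered $j$-tuples of distinct clusters of these sizes, all adjacent to $v$, is at most
$$
(1-p)^{w(n_1-w)}\prod_i\frac{(n_1p)^{s_i}s_i^{s_i-1}}{s_i!}\le2\prod_ie^{-Is_i}.
$$
Here we used $s^{s-1}/s!\le e^s$ and the fact that $w$ and $\lambda$ are polylogarithmic. Put $\tau=(1-\varepsilon/4)I$, multiply by $e^{\tau w}/j!$, and sum. The expectation of $e^{\tau\Gamma_v}\mathbf 1\{\deg v\le\log^3n\}$ is at most
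$$2\exp\Big(\sum_{s\ge1}e^{-\varepsilon Is/4}\Big)=O(1).$$
Larger degrees have negligible probability, so (5) follows.

Since $\tau(r_++1)\ge(\frac12+\frac\varepsilon4)\log n$, the sum in $\mathcal B$ has expectation at most $n^{1/2-\varepsilon/4+o(1)}$. Markov's inequality gives the first part of $\mathcal B$.

*Attachable clusters.* Let $r=r_-\ge1$, and let $X$ count the clusters that are trees on $r$ nodes. Its expectation is
$$
\mu=(1+o(1))\,p^{-1}\frac{r^{r-2}}{r!}(\lambda e^{-\lambda})^r=n^{1-o(1)}e^{-Ir}\ge n^{1/2+\varepsilon/2-o(1)}.
$$
Its second factorial moment is at most $\mu^2(1-p)^{-r^2}$. Thus $X\ge\mu/2$ with probability $1-O(n^{-1/2})$. Now reveal the non-significant neighbors of $\mathcal C$. On $\mathcal A$, each counted tree is adjacent to one of them, independently, with probability at least $1-e^{-\delta}$. Chernoff's bound gives the second part of $\mathcal B$. ∎

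### B.2 Fluctuations of the Giant Cluster

**Lemma 3.** *The assertions of Theorem 3 about $\sigma$ and $\xi$ hold, and*
$$
M:=\tilde{\mathbb E}(L-\tilde L)_+=\sigma\big(\psi(\xi)+o_P(1)\big).
$$

*Proof.* In the dense case, $L$ agrees with a $\mathrm{Bin}(n,\alpha)$ variable outside a negligible event, which gives the assertions about $\sigma$ and $\xi$. In the sparse case, let $Y_b$ count the nodes in clusters larger than $b$, for $b\le K$. Outside a negligible event, $Y_K=L$.

Making $v$ significant never lowers $Y_b$, and raises it whenever $v$ is then counted. So the covariance of $Y_b$ with the number of significant nodes is at least $(1-\alpha)\mathbb EY_b=\Omega(n)$. By Cauchy–Schwarz, $\mathrm{Var}\,Y_b=\Omega(n)$, uniformly in $b\le K$.

Changing the status of $v$ changes $Y_K$ by at most $1+\Gamma_v$. It changes $Y_b-Y_K$ by at most $(1+\Gamma_v)\mathbf 1\{\Gamma_v\ge b\}$. Apply the Efron–Stein inequality, average over the graph, and use (5). The average of $\mathrm{Var}\,Y_K$ is $O(n)$. The average of $\mathrm{Var}(Y_b-Y_K)$ is at most $\epsilon_bn+o(1)$, where $\epsilon_b\to0$ as $b\to\infty$.

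A sum of $n$ indicators with variance $s^2$, and with a dependency graph of maximum degree $h$, is asymptotically normal if $nh^2/s^3\to0$ (Baldi and Rinott 1989). For fixed $b$ this applies to $Y_b$, with $h\le\Delta^{2b+1}$. Letting $b\to\infty$ proves the conditional normal limit for $\xi$.

In both cases $\xi$ has unit variance, so convergence also holds in the $L^1$ Wasserstein distance. Hence $\tilde{\mathbb E}(x-\tilde\xi)_+\to\psi(x)$ in probability, uniformly in $x$. Take $x=\xi$. ∎

### B.3 The Cost of Enlarging the Giant Cluster

For integers $0\le t\le n^{2/3}$, let $H(t)=D(L+t)$ on $\mathcal A$, and let $H(t)=0$ otherwise.

**Lemma 4.**

*(a) On $\mathcal A$, $D(N)\le(N-L)_+$ for all $N$.*

*Outside an event of probability $n^{-\Omega(1)}$, the following two statements hold.*

*(b) Every connected set $S$ with $j$ non-significant nodes satisfies $|S\setminus\mathcal C|\le(r_++1)j+n^{1/2-c}$.*

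*(c) $H(t+u)\le H(t)+u/(r_-+1)+1$ whenever $t,u\ge0$ and $t+u\le n^{1/2+c}$.*

*Finally, w.h.p.:*

*(d) $|H(t)-\mathbb EH(t)|=O(n^{2/5})$, uniformly for $t\le2\sqrt n\log^5n$.*

*Proof.* For (a), prune $\mathcal C$, or extend it inside the largest component of $\mathbb G$. In the dense case, $r_\pm=0$, and outside a negligible event there is one cluster and $H(t)=t$. Then (b)–(d) are immediate, so we consider the sparse case. We prove (b) and (c) on $\mathcal A\cap\mathcal B$.

(b) The claim is clear if $S$ lies within one cluster. Otherwise, every small cluster meeting $S$ is adjacent to a non-significant node of $S$. So $|S\setminus\mathcal C|$ is at most the sum of $1+\Gamma_v$ over those nodes. Now use $\mathcal B$.

(c) Call $T$ an *extension* if $T\cap\mathcal C=\emptyset$ and $T\cup\mathcal C$ is connected. We claim that, on $\mathcal A$, $H(t)$ is the least number of non-significant nodes in an extension of size $t$. An optimal set of size $L+t$ has at most $t$ such nodes, by (a). It must meet $\mathcal C$, since otherwise its size would be at most $K+t(1+\Delta K)=o(n)$. Add the rest of $\mathcal C$, extend a spanning tree of $\mathcal C$ to the union, and prune leaves outside $\mathcal C$. This proves the claim. It follows that $0\le H(t+1)-H(t)\le1$, which settles (c) when $r_-=0$.

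If $r_-\ge1$, an optimal extension of size $t$ misses at least $u$ attachable clusters of size $r_-$. Add these one node at a time, in a connected order. Precede each cluster by its linking node, unless that node is already present. Stop after $u$ nodes. Every non-significant node added, except possibly the last, is followed by $r_-$ significant nodes. This proves (c).

(d) Let $H^v(t)$ be the value after the p-value of $v$ is resampled. The Efron–Stein inequality gives
$$\mathrm{Var}\,H(t)\le\sum_v\mathbb E\big(H^v(t)-H(t)\big)_+^2.$$
Up to a negligible contribution, both configurations lie in $\mathcal A$. Then $L$ changes by at most $1+\Delta K$, and each $D(N)$ changes by at most one. So $|H^v(t)-H(t)|\le2+\Delta K$.

Fix an optimal extension $T$ for the original configuration, and let $z\in T$. The fact that $z\notin\mathcal C$ is certified by the statuses of at most $K(\Delta+1)$ nodes: either $z$ itself, or its small cluster and that cluster's neighbors. If $z$ has a neighbor in $\mathcal C$, this is certified by a connected set of $K+1$ significant nodes containing that neighbor. When $v$ lies in none of these certificates, $T$ remains an extension, and $H^v(t)\le H(t)$.

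Therefore $\mathrm{Var}\,H(t)\le t\,n^{o(1)}+o(1)$. Apply Chebyshev's inequality, with deviation $n^{2/5}$, on a grid of spacing $\lceil n^{2/5}\rceil$. There are $n^{1/10+o(1)}$ grid points, and each fails with probability at most $n^{-3/10+o(1)}$. Both $H$ and $\mathbb EH$ are 1-Lipschitz, so (d) follows. ∎

### B.4 Maximizing the Score

We work on the high-probability event where $\mathcal A$ and the conclusions of Lemmas 1.4 and 4 hold, and where $\sigma$ and $|L-\mathbb EL|$ are at most $\sqrt n\log n$. Call a replica *good* if it satisfies $\mathcal A$ and Lemma 4(b, c). Define
$$
\mathcal W=\{N:\ N\ge\mathbb EL-\sqrt n\log^2n,\ \ m(N)\le\sqrt n\log^3n\}.
$$

**Step 1: sizes outside $\mathcal W$.** If $m(N)>\sqrt n\log^3n$, Lemma 1.4 gives $Q(N)\le4\sqrt n/\log^2n$. If $N<\mathbb EL-\sqrt n\log^2n$, Lemma 4(a) gives
$$Q(N)\le m(N)\le\mathbb E(N-L)_++o(1)\le\frac{\sigma^2}{\sqrt n\log^2n}+o(1).$$
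Hence
$$
\max_{N\notin\mathcal W}Q(N)=o_P(\sqrt n/\lceil\rho\rceil). \tag{6}
$$

**Step 2: lower bound.** Applying Lemma 4(b) to the replica gives
$$
(r_++1)\,m(N)\ge\tilde{\mathbb E}[(N-\tilde L)_+;\ \text{good}]-n^{1/2-c}. \tag{7}
$$
At $N=L$, Cauchy–Schwarz removes the restriction to good replicas:
$$
m(L)\ge\frac{M-o_P(\sqrt n)}{r_++1}. \tag{8}
$$
With probability at least $1/2$, the replica is good and $\tilde L\le\mathbb EL+2\sigma$. So (7) also shows that every $N\in\mathcal W$ satisfies $|N-\mathbb EL|\le\sqrt n\log^5n$. Moreover, $\alpha'=1-m/N=1-o(1)$ uniformly on $\mathcal W$.

**Step 3: upper bound.** Let $N\in\mathcal W$, and put $t=(N-L)_+$ and $u=(L-\tilde L)_+$. Then $t\le2\sqrt n\log^5n$, $D(N)=H(t)$, and $(N-\tilde L)_+\le t+u$. If the replica is good and $t+u\le n^{1/2+c}$, Lemma 4(c) gives
$$
\tilde D(N)\le\tilde H(t)+\frac u{r_-+1}+1.
$$
By Chebyshev's inequality, the remaining replicas have probability $n^{-\Omega(1)}$. Apart from a negligible event, they satisfy $\tilde D(N)\le t+u$. By Cauchy–Schwarz they contribute at most $n^{1/2-\Omega(1)}$ to $m(N)$. Averaging over the replica and using Lemma 4(d), we obtain, uniformly on $\mathcal W$,
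$$
Q(N)\le(m(N)-D(N))_+\le\frac M{r_-+1}+n^{1/2-\Omega(1)}. \tag{9}
$$

**Step 4: conclusion.** Inequalities (1) and (8) bound $F_\alpha$ from below. Lemma 1.1, (6), and (9) bound it from above. Apply (4) and Lemma 3, and let $\varepsilon\to0$. This gives the stated expansion.

Since $\psi>0$ and $\xi$ is tight, (6) shows that w.h.p. every maximizing subgraph $S$ has its size in $\mathcal W$. Its score is positive, so it has fewer than $m(|S|)\le\sqrt n\log^3n$ non-significant nodes. Lemma 4(b) gives $|S\setminus\mathcal C|=O(\sqrt n\log^4n)$. Together with $\big||S|-L\big|=O(\sqrt n\log^5n)$, this proves the last assertion. ∎

## C Proof of Theorem 5

(a) Couple the two hypotheses by generating null p-values and then replacing $k$ of them. Let $F^0$ and $F^1$ be the scores before and after the replacement, and write $a_n=\sqrt n/\log n$.

At levels with $d\alpha\le1$, the proof of Theorem 4 gives $\max_NQ=o_P(a_n)$. By Lemma 1.6, this remains true after the replacement.

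At levels with $d\alpha>1$, we have $\rho\to\infty$, so Theorem 3 applies. By Lemma 1.6, the bounds (6) and (9) survive the replacement with an additional error $o_P(a_n)$. At the size $L$ of the original largest cluster, the new deficit is at most $k=o_P(m(L))$. By Lemma 1.2, the score at that size is still at least $(1-o_P(1))m(L)$.

It follows that $F^1=F^0+o_P(a_n)$. Also, w.h.p. the maximizing size lies in the set $\mathcal W$ of some supercritical level, and so has order $n$.

At each supercritical level, $\psi(\xi)$ has a continuous limit law and $\sigma/\lceil\rho\rceil=\Omega(a_n)$ w.h.p. There are finitely many levels. So the conditional null probability of an interval of length $o(a_n)$ tends to zero, uniformly over its location. The rejection probabilities under both hypotheses therefore tend to $\gamma$.

(b) A saturated signal has $D(k)=0$ at level $\alpha_{\min}$. By Lemma 1.2 and (2), $F\ge m(k)\ge c'k$ w.h.p. By Theorems 3 and 4, the null quantile is $O_P(a_n)$.

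(c) Once the levels with $d\alpha\ge1$ are removed, the null quantile is $O(\log n)$ w.h.p., by Theorem 4. The bound $F\ge c'k$ still holds for $k\ge C'\log n$.

For the Kolmogorov–Smirnov score, Lemma 1.4 shows that the null quantile is at most $2\sqrt{\log n}$ on every graph, for large $n$. A saturated signal scores at least $m(k)/\sqrt k\ge c'\sqrt k$. In both cases, a sufficiently large constant $C$ gives the claim. ∎
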